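# Shannon optimal priors on monotone regression experiments: a Brownian bridge around Jeffreys' prior

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In 1998, H.R. Scholl proved that Shannon optimal priors on regular finite dimensional iid experiments converge weakly to Jeffreys' prior. We study optimal priors on an infinite dimensional experiment. The parameter of a smooth one dimensional family, for instance an exponential family on a compact interval inside its natural parameter space, is an unknown nondecreasing function of an observed covariate with known continuous distribution. Equivalently, the unknown is the distribution $G$ of the parameter in the population. We show that the capacity for $n$ observations is $\mathcal C_n=\kappa(nL^2)^{1/3}+O(\log^2 n)$, where $L$ is the Fisher length of the family and $\kappa$ is a universal constant. Our main result is a functional central limit theorem: under every sequence of optimal priors, $G$ tends to Jeffreys' prior $w^*$ of the family, and $\sqrt{2\mathcal C_n/9}\,(G-w^*)$ converges to a Brownian bridge.

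*Keywords*: Jeffreys' prior, Shannon optimal priors, isotonic regression, channel capacity, minimax redundancy, Brownian bridge, Cameron–Martin formula

## 1. INTRODUCTION

A prior is called Shannon optimal if it maximizes the expected information that an experiment provides about its parameter. The maximum is the capacity of the experiment, and it equals the minimax Kullback–Leibler risk. Bernardo (1979) based his reference priors on the large sample behaviour of this maximization. For regular finite dimensional experiments, Clarke and Barron (1994) determined the capacity up to $o(1)$. Scholl (1998) deduced that the optimal priors themselves converge to Jeffreys' prior, by bounding the optimal prior mass of a set through the capacity of the corresponding sub-experiment.

This bound does not require a finite dimension. So it is natural to ask what optimal priors look like on a compact nonparametric experiment, where Jeffreys' formula has no meaning. We answer this for monotone regression. One observes independent pairs $(U,X)$, where $U$ is uniform on $[0,1]$, $X$ has law $P_{q(U)}$, and $q$ is an unknown nondecreasing function. Thus $q$ is the quantile function of a distribution $G$ on the parameter interval.

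A finite dimensional version suggests what to expect. If $q$ is constant on each of $d$ equal cells, Jeffreys' prior for the $d$ ordered values makes $G$ the empirical distribution of $d$ independent draws from Jeffreys' prior $w^*$ of the family $(P_\theta)$. In the full experiment no $d$ is given. We prove, under Conditions 1 below, that optimal priors nevertheless give $G$ the Gaussian fluctuations of such an empirical distribution, and that the effective number of draws is *two ninths of the capacity*, measured in nats.

Earlier work on such classes concerns the order of the capacity. Haussler and Opper (1997) and Yang and Barron (1999) relate it to metric entropy, and Mourtada (2023) determines it up to constant factors in Gaussian models. Shamir (2013) finds the exponent $1/3$ for the redundancy of monotone distributions. Kotłowski, Koolen and Malek (2016) determine the regret of online isotonic regression up to a logarithmic factor, and they remark that Lebesgue measure on ordered vectors concentrates near the diagonal. Ghosal, Ghosh and Ramamoorthi (1997) construct nonparametric noninformative priors from packing sets. Limit shapes are familiar for random convex lattice polygons, see Sinai (1994) and Bárány (1995), but there the measure is explicit. To our knowledge, neither a sharp asymptotic formula for the capacity of monotone regression nor a limit theorem for its optimal priors has been published.

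We have no formula for the optimal priors, and our expansion of the capacity is too coarse to give probabilities of order one. Instead we use an approximate symmetry. Stretching the parameter by a factor $\lambda$ and the covariate by $\lambda^{-2}$ locally preserves information. If $\lambda$ varies slowly, the change of information can be computed up to $o(1)$, and it is the Cameron–Martin exponent of the Brownian bridge.

Section 2 introduces the experiment. Section 3 treats the capacity in the simpler case of Gaussian white noise, and Section 4 transfers the result to the general case. The central limit theorem is proved in Section 5 and discussed in Section 6.

## 2. MONOTONE EXPERIMENTS AND THEIR OPTIMAL PRIORS

Let $(P_\theta)_{\theta\in\Theta}$ be a family with positive, jointly measurable densities $f_\theta$ on a Polish space. Let $\Theta$ be a compact interval of positive length, and let the Fisher information $I$ be positive and continuous. Put $L:=\int_\Theta\sqrt{I(\theta)}\,d\theta$, so that Jeffreys' prior $w^*$ has density $\sqrt I/L$.

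We use the distribution function of $w^*$ as the parameter. From now on, therefore, $\Theta=[0,1]$, $w^*$ is uniform and $I\equiv L^2$. We write $\mathbb K$ for the Kullback–Leibler distance.

**Conditions 1:**

1. *The map $(s,t)\mapsto\mathbb K(P_s,P_t)$ is of class $C^4$ on $[0,1]^2$, and its second derivative in $s$ equals $L^2$ on the diagonal.*
2. *There are $A<\infty$ and functions $\ell_t$ with $\|\ell_t\|_{L^2(P_t)}\le A$ such that, for $|s-t|\le 1/A$,*
$$\|f_s/f_t-1-(s-t)\ell_t\|_{L^2(P_t)}\le A(s-t)^2 .$$
3. *There is a bounded statistic $\tau$ with $E_s\tau-E_t\tau\ge s-t$ for all $s\ge t$.*

These conditions are assumed throughout.

**Example 1:** *Conditions 1 hold for every nondegenerate one dimensional standard exponential family on a compact interval in the interior of its natural parameter space.*

Indeed, $\mathbb K$ and the change of parameter are analytic. For any $\eta>0$ and $s$ near $t$, the second derivative of $f_s/f_t$ in $s$ is $O((1+x^2)e^{\eta|x|})$, which gives the second condition. For $\tau$ one can take a multiple of $\arctan x$, since its covariance with $x$ is positive.

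**Definition 1:** *Let $\mathcal M$ be the set of quantile functions $q$ of distributions $G$ on $[0,1]$, with the convention $q(0)=0$, $q(1)=1$. In the* **monotone experiment** *an observation is a pair $(U,X)$, with $U$ uniform on $[0,1]$ and $X\sim P_{q(U)}$ given $U$. Its law is denoted by $P_q$.*

Any known continuous covariate distribution reduces to the uniform one. The $L^2$ distance makes $\mathcal M$ compact and corresponds to weak convergence of $G$. For a prior $\psi$ on $\mathcal M$ put
$$P^n_\psi:=\int P_q^n\,\psi(dq),\qquad \mathcal I_n(\psi):=\int\mathbb K(P_q^n,P^n_\psi)\,\psi(dq),\qquad \mathcal C_n:=\sup_\psi\mathcal I_n(\psi).$$
Let $\mathcal C_n(E)$ be the supremum over priors concentrated on a Borel set $E$. We write $\mathcal I(\cdot\,;\cdot)$ for the mutual information of random variables and $H$ for entropy.

The first lemma is the classical optimality criterion, see Kemperman (1974). Its last assertion is the bound used by Scholl.

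**Lemma 1:** *Optimal priors exist. If $\varphi$ is optimal, then for every prior $\psi$*
$$\mathbb K(P^n_\psi,P^n_\varphi)\ \le\ \mathcal C_n-\mathcal I_n(\psi)\ \le\ \mathbb K(\psi,\varphi).\tag{1}$$
*In particular, $\log\varphi(E)\le\mathcal C_n(E)-\mathcal C_n$.*

**Proof:** For any distribution $Q$ we have $\int\mathbb K(P_q^n,Q)\,d\psi=\mathcal I_n(\psi)+\mathbb K(P^n_\psi,Q)$. For $Q=P^n_{q_0}$ with $q_0$ fixed, the left side is bounded and weakly continuous in $\psi$, and the last term is lower semicontinuous. So $\mathcal I_n$ is upper semicontinuous and attains its maximum.

Let $\varphi_t:=(1-t)\varphi+t\delta_q$. Then $\mathcal C_n\ge\mathcal I_n(\varphi_t)\ge(1-t)\mathcal C_n+t\,\mathbb K(P_q^n,P^n_{\varphi_t})$. Letting $t\to0$ gives $\mathbb K(P_q^n,P^n_\varphi)\le\mathcal C_n$ for all $q$, necessarily with equality $\varphi$–almost surely.

The identity with $Q=P_\varphi^n$ now gives the left inequality in (1), with equality if $\psi\ll\varphi$. The right inequality follows by data processing. For the last assertion take $\psi=\varphi(\cdot|E)$. ■

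We need two auxiliary versions of the experiment. Put
$$N:=(nL^2)^{1/3}.$$

**Definition 2:** *Let $\gamma\ge0$ be a bounded measurable weight on $[0,1]$, and let $S$ be an increasing homeomorphism of $[0,1]$.*

*In the* **Poisson version** *one observes a Poisson process with intensity $n\gamma(u)\,du\,P_{S(q(u))}(dx)$. The information of a prior is denoted by $\mathcal I^P(\psi;\gamma,S)$. If $S$ is not mentioned, it is the identity.*

*In the* **white noise version** *one observes $dY=(N^3\gamma)^{1/2}q\,du+dW$, with $W$ a Brownian motion. The information is denoted by $\mathcal I^W(\psi;\gamma)$.*

In both versions, an observation with weight $\gamma+\gamma'$ is equivalent to two conditionally independent observations with weights $\gamma$ and $\gamma'$. The information added by a conditionally independent observation decreases as more data are given. Hence the information is nondecreasing and concave along $t\mapsto\gamma+tg$ whenever $g\ge0$. For the same reason $\mathcal I_n(\psi)$ is nondecreasing and concave in $n$.

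Guo, Shamai and Verdú (2005) prove that, for a random signal $\xi$ of finite expected energy, the information in $\sqrt t\,\xi\,du+dW$ has derivative $\frac12E\|\xi-E(\xi|\text{data})\|_2^2$ in $t$. Applied conditionally on the observation with weight $\gamma$, this gives for $g\ge 0$
$$\mathcal I^W(\psi;\gamma+tg)-\mathcal I^W(\psi;\gamma)=\frac12\int_0^tR_g(\gamma+t'g)\,dt'.\tag{2}$$
Here $R_g(\gamma)$ is the Bayes risk for the loss $N^3\int g\,(q-\hat q)^2du$ in white noise with weight $\gamma$. The posterior mean attains it for every $g$, so it is linear in $g$.

We always take $n$ large. The symbol $\tilde O(x)$ means $O(x\log^cn)$ for some constant $c$. Implied constants do not depend on $n$, the prior or the weight.

## 3. THE CAPACITY IN GAUSSIAN WHITE NOISE

Observe $dY=q\,du+dW$ on an interval of length $a$, where $q$ is nondecreasing with values in a given interval of length $b$. We call this experiment a *box* of *size* $r=a^{1/3}b^{2/3}$. By Brownian scaling its capacity is a nondecreasing function $\Gamma(r)$ of the size alone. Comparison with the constant midpoint signal gives $0<\Gamma(r)\le r^3/8$ for $r>0$.

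**Theorem 1:** *There is a constant $0<\kappa<\infty$ such that $\Gamma(r)\le\kappa r$ for all $r$, and*
$$\Gamma(r)\ge\kappa r-3\log r-5\qquad\text{for }r\ge1 .$$

**Proof:** Capacities add over products of experiments. Placing the squares $[0,r]^2$ and $[r,r+r']^2$ inside $[0,r+r']^2$ gives $\Gamma(r+r')\ge\Gamma(r)+\Gamma(r')$. By Fekete's lemma, $\Gamma(r)/r$ converges to its supremum $\kappa\in(0,\infty]$.

Let $r\ge1$ and $\eta:=1/(4r^2)$. For nondecreasing $q:[0,2r]\to[0,2r]$, let $x$ be the largest multiple of $\eta$ in $[0,2r]$ with $x\,q(x)^2\le r^3$. Put $x':=x+\eta$. Given $x$, the function $q$ lies in a product of at most three boxes:

- On $[0,x]$ it lies in a box of size at most $r$.
- On $[x,x']$ it lies in a box of size at most $1$.
- If $x'\le2r$, then on $[x',2r]$ it exceeds $y:=(r^3/x')^{1/2}$. By Hölder's inequality this box has size $(2r-x')^{1/3}(2r-y)^{2/3}\le2r-x'^{1/3}y^{2/3}=r$.

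Since $x$ takes at most $9r^3$ values, the chain rule gives
$$\Gamma(2r)\le2\Gamma(r)+\tfrac18+\log(9r^3).$$
Iteration yields
$$\kappa r\le\Gamma(r)+\sum_{j\ge0}2^{-j-1}\Big(\tfrac18+\log9+3\log(2^jr)\Big)\le\Gamma(r)+3\log r+5 .\qquad■$$

A change of time turns the white noise version with weight $\gamma$ into a box of size $N(\int\gamma)^{1/3}$. Thus, for every prior,
$$\mathcal I^W(\psi;\gamma)\le\kappa N\Big(1+\frac13\int(\gamma-1)\,du\Big).\tag{3}$$

## 4. COMPARISON OF EXPERIMENTS

We first record how well the data determine $q$. The argument is that of multiscale confidence bands, see Dümbgen (2003). Related risk bounds are given by Zhang (2002).

Let $\rho:=(A_1\log n/n)^{1/3}=\tilde O(N^{-1})$, with $A_1$ a large constant. Call $q,q'\in\mathcal M$ *close* if there are no interval $J$ and levels $s<t$ with $|J|(t-s)^2\ge\rho^3$ such that, on $J$, one function is at most $s$ and the other at least $t$. A *replica* of $q$ is a draw $q'$ from the posterior, independent of $q$ given the data.

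**Lemma 2:** *Let the data $Y$ contain either $n$ iid observations, or a Poisson or white noise observation with weight at least $1/6$.*

1. *There is a measurable relation "$q$ fits $Y$" that holds with probability at least $1-n^{-4}$ under each $q$, and such that any two functions fitting the same data are close.*
2. *Close functions satisfy $\|q-q'\|_2=O(\rho)$ and $\|q-q'\|_3^3=O(n^{-1}\log^2n)$, and $q(u)\le q'(u+\rho)+\rho$ for $u\le1-\rho$.*
3. *Under any prior, $q$ and a replica are close with probability at least $1-2n^{-4}$. So the two norm bounds hold for them in expectation.*

**Proof:** (1) Consider the intervals $J$ with endpoints in $n^{-1}\mathbb Z$ and length at least $\rho^3/2$. In the iid and Poisson cases, say that $q$ fits if each such $J$ contains at least $n|J|/12$ points $U_i$, and the average of $\tau(X_i)-E_{q(U_i)}\tau$ over these points has modulus at most $A_0(\log n/(n|J|))^{1/2}$. In white noise, impose this last bound on
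$$|J|^{-1}\int_J\big((N^3\gamma)^{-1/2}dY-q\,du\big).$$
For large $A_0$ and $A_1$, the Chernoff, Hoeffding and Gaussian tail bounds give the stated probability.

Suppose two fitting functions are separated by levels $s<t$ on an interval $J$ with $|J|\ge\rho^3$. Then $J$ contains a grid interval of at least half its length. Subtracting the two bounds on that interval and using Condition 3 gives $|J|(t-s)^2\le8A_0^2\log n/n$. We take $A_1>8A_0^2$.

(2) If $q'(u)-q(u)>2b$, then $q(u)\le jb$ and $q'(u)\ge(j+1)b$ for one of at most $1/b$ integers $j$. For each $j$ these $u$ form an interval of length less than $\rho^3/b^2$. Hence $\{|q-q'|>2b\}$ has measure at most $\min(1,2\rho^3/b^3)$. Integration over $b\le1$ gives both norm bounds. The last inequality is the definition applied to $J=[u,u+\rho]$.

(3) The pairs $(q,Y)$ and $(q',Y)$ have the same law. ■

For a distribution $\pi$ on $[0,1]$, let $i(\pi):=\int\mathbb K(P_s,P_\pi)\,\pi(ds)$ be the information in one observation from the original family. Let $\bar s$ be the mean of $\pi$, let $m_j(\pi)$ be its central moments, and let $S\pi$ be its image under a map $S$.

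**Lemma 3:**

1. *There is a Lipschitz function $\alpha$ such that, uniformly in $\pi$,*
$$i(\pi)=\tfrac12L^2m_2(\pi)+\alpha(\bar s)\,m_3(\pi)+O(m_4(\pi)).$$
2. *Let $S:[0,1]\to[0,1]$ satisfy $\|S-\mathrm{id}\|_{C^2}\le\beta\le1/2$. If $\pi$ is concentrated within distance $\omega$ of $t\in[0,1]$ and $\omega$ is small enough, then*
$$i(S\pi)=\big(S'(t)^2+O(\beta\omega+\omega^2)\big)\,i(\pi).$$

**Proof:** (1) We have $i(\pi)=\int\mathbb K(P_s,P_{\bar s})\,d\pi-\mathbb K(P_\pi,P_{\bar s})$. By Condition 1 and Taylor's formula the first term has the stated form. It remains to show that the second is $O(m_4)$.

Put $r_s:=f_s/f_{\bar s}-1-(s-\bar s)\ell_{\bar s}$, so that $dP_\pi/dP_{\bar s}=1+\int r_s\,d\pi$. The function $\Psi(y):=2|y|\log(1+|y|)$ is convex and dominates $(1+y)\log(1+y)-y$ for $y\ge-1$. By Jensen's inequality,
$$\mathbb K(P_\pi,P_{\bar s})\le\int E_{\bar s}\Psi(r_s)\,\pi(ds).$$
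For $|s-\bar s|\le1/A$ the integrand is at most $2A^2(s-\bar s)^4$, because $\Psi(y)\le2y^2$. For the other $s$ it is bounded, because $\mathbb K(P_s,P_{\bar s})$ and the norm of $\ell_{\bar s}$ are bounded.

(2) Let $s,s'$ be independent with law $\pi$. From $m_2(S\pi)=\frac12E(S(s)-S(s'))^2$ we get
$$m_2(S\pi)=(S'(t)^2+O(\beta\omega))\,m_2(\pi).$$
The centred variables $S(s)-ES(s)$ and $s-\bar s$ differ by at most $2\beta\|s-\bar s\|_3$ in $L^3$. So $m_3(S\pi)-m_3(\pi)=O(\beta\omega\,m_2(\pi))$. Both third moments are $O(\omega\,m_2(\pi))$, both fourth moments are $O(\omega^2m_2(\pi))$, the means differ by $O(\beta)$, and $S'(t)^2=1+O(\beta)$. Part (1) therefore gives
$$i(S\pi)-S'(t)^2i(\pi)=O\big((\beta\omega+\omega^2)\,m_2(\pi)\big).$$
For small $\omega$ it also gives $m_2(\pi)=O(i(\pi))$. ■

Let $\psi_u$ be the law of $q(u)$ under $\psi$. To the Poisson and white noise versions we attach, respectively, the functionals
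$$j(\psi):=n\int\gamma(u)\,i(S\psi_u)\,du\qquad\text{and}\qquad j(\psi):=\frac{N^3}2\int\gamma(u)\,m_2(\psi_u)\,du .$$
The next proof exchanges two experiments piece by piece. This device underlies the "more capable" order of Körner and Marton (1977) and Lindeberg-type universality proofs such as those of Korada and Montanari (2011).

**Lemma 4:**

1. *Consider two experiments from Definition 2, with functionals $j_0,j_1$ and informations $\mathcal I^{(0)},\mathcal I^{(1)}$. If $j_1\ge j_0$ for all priors on a Borel set $E$, then $\mathcal I^{(1)}\ge\mathcal I^{(0)}$ for all priors on $E$.*
2. *If $1/2\le\gamma\le2$, then $\mathcal I^P(\psi;\gamma)=\mathcal I^W(\psi;\gamma)+O(\log^2n)$.*
3. *$\mathcal I_n(\psi)=\mathcal I^P(\psi;1)+O(N^{-1/2})$.*

**Proof:** Fix $n$ and let $p\to\infty$. The experiment with weight $\gamma/p$ has information $j(\psi)/p+o(1/p)$, uniformly in $\psi$. In the Poisson case this follows by conditioning on the number of points, since $r$ points carry at most $r$ times the bounded information of one. In white noise it follows from (2): the loss is bounded, and the observation with weight $t\gamma$ is within $O(\sqrt t)$ of pure noise in total variation.

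Split the two experiments into $p$ equal independent pieces $Y^0_r$ and $Y^1_r$. Put $V_r:=(Y^1_1,\dots,Y^1_{r-1},Y^0_{r+1},\dots,Y^0_p)$. By the chain rule,
$$\begin{aligned}\mathcal I^{(1)}(\psi)-\mathcal I^{(0)}(\psi)&=\sum_{r=1}^p\big(\mathcal I(q;Y^1_r|V_r)-\mathcal I(q;Y_r^0|V_r)\big)\\&=\frac1p\sum_{r=1}^pE\,(j_1-j_0)\big(\psi(\cdot|V_r)\big)+o(1).\end{aligned}$$
This proves (1), since posteriors remain concentrated on $E$.

In (2), Lemma 3 and Jensen's inequality bound the $r$-th expectation by $O(nE\|q-q'\|_3^3)$, where $q'$ is a replica given $V_r$. For $p\ge3$, $V_r$ contains one of the two versions with weight at least $\gamma/3\ge1/6$. So Lemma 2 gives the bound $O(\log^2n)$.

For (3), monotonicity and concavity give $|\mathcal I_r-\mathcal I_n|\le\mathcal I_n|r-n|/n$. Averaging over a Poisson number $r$ with mean $n$ yields $|\mathcal I^P(\psi;1)-\mathcal I_n(\psi)|\le\mathcal I_n(\psi)/\sqrt n$. By part (2) and inequality (3), $\mathcal I^P(\psi;1)=O(N)$, and the claim follows. ■

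Theorem 1 and Lemma 4 give the capacity.

**Theorem 2:** *Under Conditions 1, the capacity of the monotone experiment satisfies*
$$\mathcal C_n=\kappa\,(nL^2)^{1/3}+O(\log^2n),$$
*where $\kappa$ is the constant of Theorem 1.*

We next need the response of a nearly optimal prior to a very small change of weight. Concavity alone does not determine it, because a concave function that nearly touches the bound (3) may have a corner there. We exclude a corner by centring the data at a preliminary estimate. This idea comes from the work of Le Cam (1974) and Mammen (1986) on the information in additional observations.

**Lemma 5:** *Put $D(\psi):=\kappa N-\mathcal I^P(\psi;1)$. If $\varepsilon:=\|\gamma-1\|_\infty\le N^{-3/4}$, then*
$$\mathcal I^P(\psi;\gamma)-\mathcal I^P(\psi;1)=\frac{\kappa N}3\int(\gamma-1)\,du+\tilde O\big(\varepsilon N^{3/4}(1+|D(\psi)|)\big).$$

**Proof:** Let $\varepsilon_0:=N^{-3/4}$ and $\mathcal B:=\{\gamma:\|\gamma-1\|_\infty\le3\varepsilon_0\}$. We first show that
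$$R_g(\gamma)=R_g(1)+\tilde O(N^{3/4})\qquad\text{for }\gamma\in\mathcal B,\ 0\le g\le1.\tag{4}$$

Split the white noise observation into $Y^0$, with weight $1/2$, and a part with weight $\gamma-1/2$. Let $c:=E(q|Y^0)$. After subtraction of a known drift, the second part is
$$dY^1=\big(N^3(\gamma-\tfrac12)\big)^{1/2}(q-c)\,du+dW .$$
For a replica $q'$ given $Y^0$ we have
$$\|q-c\|_2\le O(\rho)+P(q,q'\text{ not close}\,|\,q,Y^0).$$
By Lemma 2 and Markov's inequality, the event $\Omega:=\{\|q-c\|_2\le A_2\rho\}$ has probability at least $1-n^{-3}$ for a suitable constant $A_2$. Given $(q,Y^0)\in\Omega$, the laws of $Y^1$ for the weights $\gamma$ and $1$ are Gaussian shifts at distance $O(N^{3/2}\varepsilon_0\rho)$. So their total variation distance is $\tilde O(N^{-1/4})$.

Take the Bayes estimator for either weight, as a function of $(Y^0,Y^1)$, and shrink it towards $c$ until $\int g(\hat q-c)^2\le A_2^2\rho^2$. On $\Omega$ this projection does not increase the loss, and it makes the loss $O(N^3\rho^2)=\tilde O(N)$. Off $\Omega$ the loss is at most $N^3$. Using this estimator under the other weight proves (4).

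Write $\gamma\in\mathcal B$ as $1-3\varepsilon_0+6\varepsilon_0g$ with $0\le g\le1$. By (2) and (4),
$$\mathcal I^W(\psi;\gamma)=\mathcal I^W(\psi;1-3\varepsilon_0)+3\varepsilon_0R_g(1)+\tilde O(1).$$
The right side is affine in $\gamma$ up to $\tilde O(1)$. By Lemma 4 the same holds for
$$\Delta(\gamma):=\kappa N\Big(1+\frac13\int(\gamma-1)\,du\Big)-\mathcal I^P(\psi;\gamma).$$
Thus $\Delta(\gamma)+\Delta(2-\gamma)=2D(\psi)+\tilde O(1)$. Both terms on the left are at least $-O(\log^2n)$, by (3) and Lemma 4. Hence $|\Delta|\le M$ on $\mathcal B$, with $M=2|D(\psi)|+\tilde O(1)$.

Finally, let $\gamma$ be as in the statement and write $\gamma=1-\varepsilon+2\varepsilon g$ with $0\le g\le1$. The function $t\mapsto\Delta(1-\varepsilon+tg)$ is convex and bounded by $M$ on $[-\varepsilon_0,3\varepsilon_0]$. So it is Lipschitz with constant $2M/\varepsilon_0$ on $[0,2\varepsilon_0]$. The same is true for $g\equiv1/2$. Therefore $|\Delta(\gamma)-\Delta(1)|\le8M\varepsilon/\varepsilon_0$. ■

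## 5. FLUCTUATIONS AROUND JEFFREYS' PRIOR

We can now state the main result. Distributions on $\Theta$ are identified with their distribution functions, and $B$ is a standard Brownian bridge.

**Theorem 3:** *Assume Conditions 1. Let $(\psi_n)$ be Shannon optimal priors for the monotone experiment or, more generally, priors with $\mathcal C_n-\mathcal I_n(\psi_n)\to0$. If $G_n$ is drawn from $\psi_n$, then*
$$\sqrt{\tfrac29\,\mathcal C_n}\;\big(G_n-w^*\big)\ \Longrightarrow\ B\circ w^*$$
*in the Skorohod space $D(\Theta)$. In particular, $\psi_n$ converges weakly to the point mass at $w^*$.*

For the proof, let $\varphi_n$ be exactly optimal and put
$$\sigma:=\Big(\frac9{2\kappa N}\Big)^{1/2},\qquad\zeta(u)=\zeta_q(u):=\frac{q(u)-u}\sigma,\qquad k:=\lceil N^{1/6}\rceil .$$
Let $\mathcal G$ be the set of $q\in\mathcal M$ with
$$|\zeta(u)-\zeta(v)|\le(|u-v|+1/k)^{1/2}\log^2n\qquad\text{for all }u,v\in[0,1].$$
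Since $\zeta(0)=\zeta(1)=0$, we have $\|\zeta\|_\infty=\tilde O(1)$ on $\mathcal G$. Scholl's bound locates the optimal priors to this accuracy.

**Lemma 6:** $\varphi_n(\mathcal G)\to1$.

**Proof:** Fix $u<v$ in $n^{-1}\mathbb Z\cap[0,1]$. Let $E$ be a set on which $\lfloor nq(u)\rfloor$ and $\lfloor nq(v)\rfloor$ are prescribed. Its members lie in three rectangles of total width $1$ and total height at most $1+2/n$. The middle one has width $a=v-u$ and a height $b$ within $2/n$ of $q(v)-q(u)$.

The identity $x^3+2y^3-3xy^2=(x-y)^2(x+2y)$ implies
$$a^{1/3}b^{2/3}\le\frac{a+2b}3-\frac{(a-b)^2}{27\max(a,b)} .$$
Apply this to the middle rectangle, and apply it without the last term to the other two. By Lemmas 1 and 4 and Theorems 1 and 2,
$$\log\varphi_n(E)\le-\frac{\kappa N(a-b)^2}{27\,(a+|a-b|)}+O(\log^2n).$$
Put $d:=\frac12\sigma(a+1/k)^{1/2}\log^2n$, and note that $d\le a+1/k$. If $|a-b|\ge d$, the right side is at most $-\frac1{48}\log^4n+O(\log^2n)$.

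There are at most $(n+1)^4$ sets $E$. So, with probability tending to one, $|a-b|<d$ for all pairs of grid points. By monotonicity, passing to arbitrary $u,v$ changes the bound on $|q(v)-q(u)-(v-u)|$ by $o(d)$. ■

Let $\mathcal H_n$ be the set of $h\in C^3[0,1]$ with $h(0)=h(1)=0$ and $\|h\|_{C^3}\le\log^{20}n$. For $h\in\mathcal H_n$ define
$$T:=\mathrm{id}-\tfrac23\sigma h,\qquad S:=\mathrm{id}+\tfrac13\sigma h,\qquad\Phi q:=S\circ q\circ T^{-1}.$$
The maps $S$ and $T$ are diffeomorphisms of $[0,1]$ with derivatives in $[1/2,2]$, so $\Phi$ is a bijection of $\mathcal M$. We have $\zeta_{\Phi q}(T(u))=\zeta_q(u)+\frac13h(q(u))+\frac23h(u)$. On $\mathcal G$ the points $u$, $q(u)$ and $T(u)$ are within $\tilde O(\sigma)$ of each other. Hence
$$\|\zeta_{\Phi q}-\zeta_q-h\|_\infty=\tilde O(N^{-1/12})\qquad\text{for }q\in\mathcal G.\tag{5}$$
Thus $\Phi$ shifts $\zeta$ approximately by $h$. Its effect on the information is described by
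$$\Lambda_h(x):=\int_0^1h''x\,du-\frac12\int_0^1h'^2\,du .$$

**Lemma 7:** *Let $\psi$ be concentrated on $\mathcal G$, with $\mathcal C_n-\mathcal I_n(\psi)=\tilde O(1)$. Then, uniformly in $h\in\mathcal H_n$,*
$$\mathcal I_n(\Phi\psi)\ge\mathcal I_n(\psi)+\int\Lambda_h(\zeta)\,d\psi-\tilde O(N^{-1/12}).$$

**Proof:** By Lemma 4 we may use the Poisson version. Let $q\sim\psi$, and let $Y$ and $Y'$ be Poisson observations of weight $1$ generated by $q$ and $\Phi q$. After the covariates are transformed by $T^{-1}$, $Y'$ is the Poisson version with weight $T'$ and map $S$.

*Step 1: the data reveal the coarse shape of $q$.* Let $\bar\zeta_j$ be the average of $\zeta$ over $[(j-1)/k,j/k]$. For $\xi\in[0,1)$ put
$$Z=Z(q):=\big(\lfloor\sqrt k\,\bar\zeta_j+\xi\rfloor\big)_{j=1,\dots,k}.$$
On $\mathcal G$ this takes at most $n^k$ values. Let $q'$ be a replica given $Y'$. Lemma 2, applied to the prior $\Phi\psi$, gives $E\|q-q'\|_1\le4E\|\Phi q-\Phi q'\|_1=O(\rho)$. On average over $\xi$, therefore,
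$$P\big(Z(q)\ne Z(q')\big)\le k^{3/2}\sigma^{-1}E\|q-q'\|_1=\tilde O(N^{-1/4}).$$
Fix a $\xi$ for which this bound holds. Fano's inequality gives $H(Z|Y')=\tilde O(kN^{-1/4})=\tilde O(N^{-1/12})$. Since $\mathcal I(Z;Y)\le H(Z)$, the chain rule yields
$$\mathcal I(q;Y')-\mathcal I(q;Y)\ge\mathcal I(q;Y'|Z)-\mathcal I(q;Y|Z)-\tilde O(N^{-1/12}).\tag{6}$$

*Step 2: given $Z$, the deformation acts as a change of weight.* Fix a value $z$ of positive probability. Let $\psi^z$ be the conditional prior on $E_z:=\mathcal G\cap\{Z=z\}$. Choose $q_z\in E_z$ and write $\zeta_z:=\zeta_{q_z}$. By the definitions of $\mathcal G$ and $Z$,
$$\|\zeta_q-\zeta_z\|_\infty=\tilde O(k^{-1/2})=\tilde O(N^{-1/12})\qquad\text{for }q\in E_z.\tag{7}$$
Apply Lemma 3 with $t=q_z(u)$, $\beta=\tilde O(\sigma)$ and $\omega=\tilde O(\sigma N^{-1/12})$. For every prior $\pi$ on $E_z$ and every $u$,
$$T'(u)\,i(S\pi_u)=\Big(T'(u)S'(q_z(u))^2+\tilde O(\sigma^2N^{-1/12})\Big)\,i(\pi_u).$$
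Since $q_z(u)=u+\sigma\zeta_z(u)$, we have
$$\begin{aligned}T'\cdot(S'\circ q_z)^2&=\big(1-\tfrac23\sigma h'\big)\big(1+\tfrac13\sigma h'+\tfrac13\sigma^2h''\zeta_z\big)^2+\tilde O(\sigma^3)\\&=1+\sigma^2\big(\tfrac23h''\zeta_z-\tfrac13h'^2\big)+\tilde O(\sigma^3).\end{aligned}$$
The terms of order $\sigma$ have cancelled. By part (1) of Lemma 4, $\mathcal I^P(\psi^z;T',S)\ge\mathcal I^P(\psi^z;\gamma_z)$ for a weight
$$\gamma_z=1+\sigma^2\big(\tfrac23h''\zeta_z-\tfrac13h'^2\big)-\tilde O(\sigma^2N^{-1/12}).$$

*Step 3: the effect of the weight.* We have $\|\gamma_z-1\|_\infty=\tilde O(N^{-1})$ and $\kappa N\sigma^2/3=3/2$. So Lemma 5 gives
$$\mathcal I^P(\psi^z;\gamma_z)-\mathcal I^P(\psi^z;1)=\Lambda_h(\zeta_z)+\tilde O\big(N^{-1/12}+N^{-1/4}|D(\psi^z)|\big).$$
Each $D(\psi^z)$ is at least $-O(\log^2n)$. By the chain rule their average is at most $D(\psi)+H(Z)$, and this is $\tilde O(k)$ by the hypothesis, Lemma 4 and Theorem 2. Hence the average of $N^{-1/4}|D(\psi^z)|$ is $\tilde O(N^{-1/12})$. Averaging over $z$ and using (6) and (7) completes the proof. ■

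Optimality turns this statement about information into one about prior probabilities.

**Lemma 8:** *Let $F$ be a fixed bounded Lipschitz function on $L^2[0,1]$. Then, uniformly in $h\in\mathcal H_n$,*
$$\int_{\mathcal G}e^{\Lambda_h(\zeta)+F(\zeta+h)}\,d\varphi_n\le(1+o(1))\int e^{F(\zeta)}\,d\varphi_n .$$

**Proof:** Let $V:=\Lambda_h(\zeta)+F(\zeta+h)$ and let $\Xi$ be the left side. Define $d\psi:=\Xi^{-1}e^V1_{\mathcal G}\,d\varphi_n$. Since $V=\tilde O(1)$ on $\mathcal G$, inequality (1) and Lemma 6 give
$$\mathcal C_n-\mathcal I_n(\psi)\le\mathbb K(\psi,\varphi_n)=\int V\,d\psi-\log\Xi=\tilde O(1).$$
So Lemma 7 applies. Together with the left inequality of (1) for $\Phi\psi$, it gives
$$\mathbb K(P^n_{\Phi\psi},P^n_{\varphi_n})\le\mathcal C_n-\mathcal I_n(\Phi\psi)\le\int F(\zeta+h)\,d\psi-\log\Xi+o(1).$$

Let $\hat\zeta$ be the posterior mean of $\zeta$ for the prior $\frac12(\varphi_n+\Phi\psi)$. By Lemma 2, $E\|\hat\zeta-\zeta\|_2=O(\rho/\sigma)\to0$ under each of the two priors. Use the inequality $\mathbb K(P,Q)\ge E_Pf-\log E_Qe^f$ with $f=F(\hat\zeta)$. With (5) this gives
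$$\mathbb K(P^n_{\Phi\psi},P^n_{\varphi_n})\ge\int F(\zeta+h)\,d\psi-\log\int e^{F(\zeta)}\,d\varphi_n-o(1).$$
Comparing the last two displays proves the lemma. ■

**Proof of Theorem 3:** We first treat $\zeta$ under the optimal priors $\varphi_n$.

*Tightness.* Extend $\zeta$ and $B$ by zero outside $[0,1]$. Let $\chi$ be a smooth probability density supported in $[-1,1]$. Put $b:=\log^{-6}n$, $\chi_b:=b^{-1}\chi(\cdot/b)$ and $\tilde\zeta:=\zeta*\chi_b$. Then $\|\tilde\zeta-\zeta\|_\infty\to0$ uniformly on $\mathcal G$.

For $u\ne v$ define $h$ by $h(0)=h(1)=0$ and
$$h''=|u-v|^{-1/2}\big(\chi_b(u-\cdot)-\chi_b(v-\cdot)\big).$$
Then $\|h\|_{C^3}=O(b^{-3})$, so $\pm h\in\mathcal H_n$. Moreover $\int h'^2=\mathrm{Var}\int h''B\le1$, because $\mathrm{Var}(B(x)-B(y))\le|x-y|$. Lemma 8 with $F=0$ gives, uniformly in $u$ and $v$,
$$\int_{\mathcal G}\exp\Big(\pm\frac{\tilde\zeta(u)-\tilde\zeta(v)}{|u-v|^{1/2}}\Big)\,d\varphi_n\le2 .$$
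So under $\varphi_n(\cdot|\mathcal G)$ the increments of $\tilde\zeta$ have fourth moments $O(|u-v|^2)$, and $\tilde\zeta(0)\to0$. By Kolmogorov's criterion and Lemma 6, the laws of $\tilde\zeta$ are tight in $C[0,1]$.

*The limit.* Let $\nu$ be a limit point of these laws. It is also the limit of the laws of $\zeta$ in $L^2$ along the same subsequence. Fix $h\in C^3[0,1]$ with $h(0)=h(1)=0$. Lemma 8 and the portmanteau theorem give
$$\int e^{\Lambda_h(x)}f(x+h)\,\nu(dx)\le\int f\,d\nu\tag{8}$$
for $f=e^F$ with $F$ bounded and Lipschitz. Both sides are integrals of $f$ against finite measures on $L^2$, so (8) extends to all Borel $f\ge0$.

The choice $f=1$ gives $\int e^{\Lambda_h}d\nu\le1$. Integration by parts shows that $\Lambda_h(x)+\Lambda_{-h}(x+h)=0$. So the choice $f=e^{\Lambda_{-h}}$ gives $1\le\int e^{\Lambda_{-h}}d\nu$. Since $h$ may be replaced by $-h$,
$$\int\exp\Big(\int_0^1h''x\,du\Big)\nu(dx)=\exp\Big(\frac12\int_0^1h'^2\,du\Big).$$
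The right side equals $E\exp\int h''B$, and $h''$ ranges over all of $C^1[0,1]$. Hence $\nu$ is the law of $B$, and $\tilde\zeta\Rightarrow B$ under $\varphi_n$.

*Nearly optimal priors.* Draw $q$ from $\psi_n$, a sample $Y$ from $P^n_q$, and $q'$ from $\varphi_n(\cdot|Y)$. By (1) and Pinsker's inequality, the law of $(q',Y)$ is within $o(1)$ in total variation of the joint law under $\varphi_n$. Therefore $\tilde\zeta_{q'}\Rightarrow B$. Also, with probability tending to one, $q'\in\mathcal G$ and both $q$ and $q'$ fit $Y$. On this event the last bound in part (2) of Lemma 2, applied in both directions, gives
$$\|\zeta_q-\zeta_{q'}\|_\infty\le2\rho/\sigma+\tilde O(k^{-1/2}).$$
So $\|\zeta_q-\tilde\zeta_{q'}\|_\infty\to0$ in probability.

*From quantiles to distribution functions.* For $u=G_n(s)$ we have $q(u-)\le s\le q(u+)$, with $q(0-):=0$ and $q(1+):=1$. Thus $(s-G_n(s))/\sigma$ lies between $\zeta_q(u-)$ and $\zeta_q(u+)$, and $|u-s|\le\sigma\|\zeta_q\|_\infty$. By the tightness of $\tilde\zeta_{q'}$ in $C[0,1]$,
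$$\sup_s\big|\sigma^{-1}(G_n(s)-s)+\tilde\zeta_{q'}(s)\big|\to0\quad\text{in probability}.$$
The bridge is symmetric, and $\sigma^{-2}\sim\frac29\mathcal C_n$ by Theorem 2. Returning to the original parameter gives the assertion. ■

## 6. CONCLUSION

In Scholl's theorem, Jeffreys' prior is the limit of the optimal priors. In monotone regression it is the single value of the unknown $G$ on which they concentrate, at the exact rate $n^{-1/6}$. The weak limit of the optimal priors thus has information zero. Moreover, no fixed prior $\psi$ satisfies $\mathcal C_n-\mathcal I_n(\psi)\to0$, since a fixed law cannot have the fluctuations of Theorem 3. So the asymptotic optimality of a single prior, proved by Clarke and Barron in finite dimensions, has no counterpart here.

The hypothesis of Theorem 3 cannot be relaxed to a small positive loss of information. Reweighting $\varphi_n$ by $e^{F(\zeta)}$, with $F$ continuous and $|F|\le\eta/2$, loses at most $\eta$ by (1). It changes the limit unless $F(B)$ is almost surely constant.

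The factor $2/9$ does not come from extrapolating the finite dimensional theory. For step functions on $d$ equal cells, the formula of Clarke and Barron is approximately $\frac d2\log\frac{eN^3}{2\pi d^3}$. Formal maximization makes $d$ two thirds of the maximal value. The true variance is three times what this relation between $d$ and the capacity would suggest.

Two questions remain open. We have no closed form for $\kappa$, although Theorem 1 approximates it by $\Gamma(r)/r$ with an explicit error. Also, Conditions 1 exclude endpoints at which the family degenerates, such as the Bernoulli probabilities $0$ and $1$, and we have not proved the theorems for that case.
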